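\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mix}{\mathfrak m}
\newcommand{\mI}{\mathcal I}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mM}{\mathcal M}
\newcommand{\mX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Averaging over random observations in Bayesian inference: optimal simulation cost and the role of nuisance variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected information gains and Bayes risks are averages, over random observations, of nonlinear functions of the posterior law. They are usually computed by nested importance sampling. For models whose normalised likelihood has mean $L^2$ norm at most $\sqrt K$, approximating the posterior takes of the order of $K$ simulations in the worst case. We prove that the averages are cheaper, and we determine their cost. We assume that the density of the observation given the state and the nuisance variables is known, and we count only simulations of these variables. For large $K$ and small $\varepsilon$, the minimax expected cost of estimating the expected information gain with root mean square error $\varepsilon$ is then of exact order $K/(\varepsilon^2\log K)$. The constants do not depend on any dimension, and the rate is attained by averaging an unbiased estimator that has no tuning parameters. On a compact state space, and at fixed small accuracy, the average of every continuous non-affine function of the posterior has cost of exact order $K/\log K$. Logarithmic savings of this kind were known for distributions on finite alphabets. We obtain them for arbitrary likelihoods from an exact identity, which replaces the posterior by a rejection sampler whose likelihood is clipped at a random level.
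\end{abstract}

\section{Introduction}

Many decisions in Bayesian statistics are taken before the data arrive. A sensor or an experiment is chosen by averaging some measure of the quality of the posterior over the observations that the model predicts. We call these averages \emph{preposterior quantities}. The main examples are the expected information gain (EIG) and the Bayes risk of a decision problem.

\subsection{Motivation and background}

The standard numerical method is nested importance sampling (IS). One simulates many observations, approximates the posterior or the evidence for each of them by weighting prior samples, and averages the results \cite{Ryan,Foster,TestBED}. When each sample requires an expensive forward solver, the same samples are reused for all the observations \cite{Huan,Dinkel}. The relevant cost is then the number of simulations, because evaluating the noise density is comparatively cheap. We ask how small this number can be made, by any method.

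\subsection{Impact of dimension}

The cost of IS is governed by the density of the posterior with respect to (w.r.t.) the prior \cite{Agapiou,CD}. Gonz\'alez, Elvira and M\'iguez \cite{GEM1} regard this density as a function of a random observation and call it the \emph{link function}. They bound the $L^1$ error of nested IS by a multiple of $K_1/\sqrt N$, where $K_1$ is a Bochner norm of the link function. Dimensions enter their bound only through $K_1$. In \cite{GEM2} they show that this constant is sharp for standard IS with a non-atomic prior. These results describe one algorithm. They do not say whether $K_1^2$ simulations are needed by every algorithm, or for every question about the random posterior.

For finite alphabets more is known. Learning a distribution on $K$ symbols takes of the order of $K$ samples, but its entropy can be estimated from $K/\log K$ samples \cite{VV,WY,JVHW}. For several such properties, $N$ samples can do the work that the empirical distribution does with $N\log N$ \cite{OSW,HO}. Those estimators count repeated symbols, and their analysis uses the near independence of different counts. A general Bayesian model has no repeated symbols. Its weights range over many scales, their normalisation is unknown, and the weights of different observations are dependent. For Gaussian noise, Goldfeld et al.\ \cite{Goldfeld} analyse the plug-in estimator of information and prove a lower bound that is exponential in the dimension.

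\subsection{Nuisance variables}

When only some of the latent variables are of interest, their likelihood is itself an integral, and the EIG needs a second inner loop \cite{Feng}. Multilevel methods reduce the cost of nested EIG estimators to $O(\varepsilon^{-2})$ under moment conditions of order larger than two on the link function \cite{Goda}. We are not aware of an earlier result that identifies the optimal dependence of this cost on the model.

\subsection{Contributions}

We assume that the observation density is known, that the latent variables are available through simulation, and that only simulations are charged. We prove the following.
\begin{itemize}
\item Over the models with $K_1^2\le K$, the minimax expected cost of the EIG is of exact order $K/(\varepsilon^2\log K)$, for all large $K$ and small $\varepsilon$ (Theorem~\ref{th:main}). No smoothness or boundedness of the likelihood is needed. The posterior itself requires of the order of $K$ simulations, even at constant accuracy (Proposition~\ref{pr:post}).
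\item Over the same class, on a compact state space and at fixed small accuracy, there are only two possible costs for the mean of a continuous function of the posterior. The cost is bounded if the function is affine, and of exact order $K/\log K$ otherwise (Theorem~\ref{th:dich}).
\item For the information about all the latent variables, the saving holds model by model. If the logarithm of the link function has a finite second moment, the error with $N$ simulations is at most a constant times the bias of the contrastive nested estimator with $N\log N$ samples, plus a term of order $N^{-1/2}$ (Theorem~\ref{th:total}).
\end{itemize}

The main new tool is Theorem~\ref{th:id}. It turns any Bayesian model into a problem about binomial counts, without approximation, and it controls the dependence between the counts by an absolute constant. The construction combines the auxiliary level of slice sampling \cite{Neal} with truncated weights \cite{Ionides}. The dependence bound plays the role of Stone's lemma for nearest neighbours \cite{Stone}. The remaining tools are borrowed: polynomial extrapolation and moment matching \cite{VV,WY,JVHW}, harmonic estimators of a logarithm \cite{Zhang,IBS}, and randomised truncation of a telescoping sum \cite{RG}.

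\subsection{Outline of the paper}

Section~\ref{s:model} describes the model and what nested IS achieves. Section~\ref{s:id} contains the exact identity, Section~\ref{s:est} the estimators and Section~\ref{s:opt} the optimal costs. Special cases and conclusions follow in Sections~\ref{s:cases} and~\ref{s:concl}. The proofs are in the appendices.

\subsection{Summary of notation}

\begin{itemize}
\item $\nu(f)=\int f\,d\nu$, and $\mathcal P(\mX)$ is the set of probability measures on $\mX$, with the weak topology.
\item $\|A\|_2=(\E A^2)^{1/2}$ for a random variable (r.v.) $A$. RMSE stands for root mean square error, and $H$ is the Shannon entropy.
\item $C$ and $c$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated.
\end{itemize}

\section{Nested importance samplers}\label{s:model}

\subsection{Model}

As in \cite{GEM1}, a model is a triple $\mM=(\pi_0,\kappa,g)$. The state $X\in\mX\subseteq\R^{d_x}$ has law $\pi_0$, and the nuisance variable $Z\in\R^{d_z}$ has conditional law $\kappa(X,\cdot)$. We write $U=(X,Z)$ and denote its law by $\mix$. Given $U=u$, the observation $Y\in\R^{d_y}$ has a jointly measurable probability density $y\mapsto g_y(u)$. Put
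\[
l_y(x)=\int g_y(x,z)\kappa(x,dz),\qquad p(y)=\mix(g_y),\qquad \pi_y(dx)=\frac{l_y(x)}{p(y)}\pi_0(dx).
\]
Almost surely $0<p(Y)<\infty$, and we disregard other values of $y$. The link function is $\ell_y=g_y/p(y)$, and $\ell:=\ell_Y(U)$ is its value at the variables that generated the observation. The constants of \cite{GEM1} are
\[
K_1=\E\|\ell_Y\|_{L^2(\mix)}=\int\mix(g_y^2)^{1/2}dy,\qquad K_2=\E\|\ell_Y\|^2_{L^2(\mix)}=\E\ell .
\]
They satisfy $1\le K_1^2\le K_2$. The EIG and the \emph{total information} are, respectively,
\[
\mI=\E\log\frac{l_Y(X)}{p(Y)},\qquad \mJ=\E\log\ell .
\]
For a bounded measurable $\Phi:\mathcal P(\mX)\to\R$ we also consider $\Theta_\Phi=\E\,\Phi(\pi_Y)$.

Let $\mM^x=(\delta_x,\kappa,g)$. This model has link function $g_y/l_y(x)$, and we denote its total information by $\mJ^x$. The Cauchy--Schwarz inequality gives $\nu(g_y^{3/2})\le\nu(g_y)^{1/2}\nu(g_y^2)^{1/2}$. Taking $\nu=\mix$, and then $\nu=\delta_x\otimes\kappa(x,\cdot)$ followed by Jensen's inequality in $x$, we obtain
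\begin{equation}\label{e:half}
\E\sqrt\ell\le K_1,\qquad \E\sqrt{g_Y(U)/l_Y(X)}\le K_1 .
\end{equation}
Hence, if $K_1<\infty$, all the terms are finite in the chain rule
\begin{equation}\label{e:chain}
\mI=\mJ-\int\mJ^x\,\pi_0(dx).
\end{equation}

\subsection{Simulation cost}

An \emph{estimator} is a randomised procedure that knows $g$, and may evaluate it and sample from it freely. It learns about $\pi_0$ and $\kappa$ only through \emph{simulations}. A simulation returns either a fresh draw from $\mix$, or a fresh draw from $\kappa(x,\cdot)$ at a point $x$ chosen adaptively. The output of an expensive forward solver is regarded as part of $Z$.

For a quantity $\Theta$, consider the estimators with RMSE at most $\varepsilon$ on every model with $K_1^2\le K$. We denote by $\mathsf N(\Theta;K,\varepsilon)$ the infimum, over these estimators, of the worst-case expected number of simulations on that class. For $\Theta_\Phi$, the space $\mX$ is held fixed.

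\subsection{Error bounds}

By \cite{GEM1}, nested IS approximates $\pi_Y(f)$ with $L^1$ error at most $CK_1\|f\|_\infty/\sqrt N$ from $N$ simulations. In the worst case, no method can do with $o(K_1^2)$ simulations.

\begin{proposition}\label{pr:post}
Let $K\ge2$. For every estimator $\widehat\pi$ that is given $Y$ and makes at most $N$ simulations, there is a model with $\mX=\{0,1\}$ and $K_2\le K$ such that
\[
\E|\widehat\pi-\pi_Y(\{1\})|\ge\tfrac12\big(1-N/\lfloor K/2\rfloor\big).
\]
\end{proposition}

The contrastive nested estimator of $\mJ$ with $M$ inner samples \cite{Foster} has mean
\[
\mJ_M=\E\log\frac{g_Y(U)}{M^{-1}\big(g_Y(U)+\sum_{j=2}^Mg_Y(U^j)\big)}\le\log M,
\]
where the $U^j$ are independent draws from $\mix$. To describe its bias, let
\begin{equation}\label{e:b}
b(t):=\E\log(1+\ell/t)\le\min\{K_1/\sqrt t,\ K_2/t\}.
\end{equation}

\begin{lemma}\label{le:pce}
If $\mJ<\infty$, then $b(M)\le8(\mJ-\mJ_M)+2/M$ for every $M\ge1$.
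\end{lemma}

Both statements are proved in Appendix~\ref{a:base}.

\section{Clipped likelihoods with random observations}\label{s:id}

Draw $(U,Y)$ from the model and let $\Lambda=Wg_Y(U)$, where $W$ is independent and uniform on $(0,1)$. We call $(U,Y,\Lambda)$ an \emph{anchor}. We run rejection sampling as if $\Lambda$ were an upper bound for the likelihood, and define
\[
\alpha(u)=\min\{1,g_Y(u)/\Lambda\},\qquad \mu=\mix(\alpha),\qquad \rho=\text{the $\mX$-marginal of }\alpha\mix/\mu .
\]
Thus $\mu\in(0,1]$ is the acceptance probability and $\rho$ is the law of an accepted state. All three objects depend on the anchor. The level $\Lambda$ is never a valid bound, and $\rho$ can be far from $\pi_Y$. The errors nevertheless cancel on average.

\begin{theorem}\label{th:id}
The following statements hold for every model.
\begin{enumerate}
\item[(i)] $\mJ=\E\log(1/\mu)$.
\item[(ii)] For every bounded, measurable and symmetric $h:\mX^k\to\R$,
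\[
\E\,\pi_Y^{\otimes k}(h)=\E\big[k\,(\delta_X\otimes\rho^{\otimes(k-1)})(h)-(k-1)\,\rho^{\otimes k}(h)\big].
\]
\item[(iii)] $\E\chi(1/\mu)\le2\,\E\chi(2\ell)$ for every nondecreasing function $\chi\ge0$.
\item[(iv)] The function $\Gamma(u)=\E[\alpha(u)/\mu]$ satisfies $\mix(\Gamma^3)\le16$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{a:id}.
\end{proof}

\begin{remark}
With $h=f\otimes f$, part (ii) reads $\E(f(X)-\rho(f))^2=\E(f(X)-\pi_Y(f))^2$. The clipped sampler has exactly the Bayes risk. If $\tau$ is the number of prior draws up to the first acceptance, then $\sum_{i<\tau}1/i$ is unbiased for $\mJ$ by (i), and $\E\tau\le4K_2$ by (iii). Inverse binomial sampling \cite{IBS} therefore applies to continuous observations, once we average over them.
\end{remark}

\section{Extrapolated estimators}\label{s:est}

\subsection{Pooled sampler}

A \emph{statistic} $\Psi$ is a function of an anchor and of the accepted samples, together with their indices.

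\begin{algorithm}\label{al:pool}
Pooled sampler of size $n$.
\begin{enumerate}
\item Simulate a pool $u_1,\dots,u_n$ from $\mix$.
\item Generate $n$ independent anchors. For each of them, accept every $u_j$ independently with probability $\alpha(u_j)$, and evaluate $\Psi$.
\item Output the average $\overline\Psi$ of these $n$ values.
\end{enumerate}
\end{algorithm}

The algorithm makes $2n$ simulations. For one anchor, let $B_i$ be the number of acceptances among $u_1,\dots,u_i$, and let $B=B_n$. We write $\E_*$ for expectation given the anchor. Under $\E_*$, the count $B$ is binomial with parameters $n$ and $\mu$.

Although the anchors share one pool, Theorem~\ref{th:id}(iv) makes them behave almost independently.

\begin{lemma}\label{le:var}
Let $\Psi^{(j)}$ be the value of $\Psi$ when $u_j$ is treated as rejected. Assume that $|\Psi-\Psi^{(j)}|\le\zeta_j$, where $\zeta_j$ depends only on the acceptance indicators of the other samples. If $(n\mu)^2\E_*\zeta_j^2\le\beta(\mu)$ for all $j$, then
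\[
\Var\overline\Psi\le\frac{\E\Psi^2+4\|\beta(\mu)\|_2}{n}.
\]
\end{lemma}

\subsection{Extrapolation weights}

Anchors with $\mu\ll1/n$ usually accept nothing. We compensate by giving large weights of alternating sign to small counts. Fix an integer $k\ge1$, equal to 1 unless stated otherwise. Let
\[
L=L_n=1+2\Big\lfloor\frac{\log n}{20k}\Big\rfloor,\qquad
T(t)=\prod_{j=1}^{L-1}\Big(1-\frac{t}{4L\sin^2(j\pi/L)}\Big)=\sum_ic_it^i .
\]
Put $a_i=c_in^i/\binom ni$ for $0\le i\le n$, so that $a_0=1$ and $a_i=0$ for $i\ge L$. Then $\E_*a_B=\Pi_n(\mu)$, where
\[
\Pi_n(s)=\sum_{i=0}^na_i\binom nis^i(1-s)^{n-i}=(1-s)^n\,T\Big(\frac{ns}{1-s}\Big).
\]

\begin{lemma}\label{le:poly}
We have $\sum_i|a_i|\le4e^{L/2}$ and, for $0<s\le1$,
\[
\max\{0,1-2nLs\}\le\Pi_n(s)\le\min\{1,4/(nLs)\}.
\]
\end{lemma}

Thus $\Pi_n(\mu)$ resembles the probability of no acceptance in $nL$ trials.

\subsection{Approximation errors}

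\begin{theorem}\label{th:total}
Assume that $v:=\|\log(e+\ell)\|_2<\infty$, and let $N\ge2$. Let $\widehat\mJ$ be the output of Algorithm~\ref{al:pool} with $n=\lfloor N/2\rfloor$ and $\Psi=\sum_{i=B+1}^n(1-a_i)/i$. Then
\[
\|\widehat\mJ-\mJ\|_2\le C\Big(b(N\log N)+\frac v{\sqrt N}\Big)
\le C'\Big(\mJ-\mJ_{\lfloor N\log N\rfloor}+\frac v{\sqrt N}\Big),
\]
with absolute constants $C$ and $C'$. In particular,
\begin{equation}\label{e:total}
\|\widehat\mJ-\mJ\|_2\le C\Big(\frac{K_2}{N\log N}+\frac{\log(e+K_2)}{\sqrt N}\Big).
\end{equation}
\end{theorem}

The same saving holds for all the moments of the random measure $\pi_Y$.

\begin{theorem}\label{th:mom}
Let $h:\mX^k\to\R$ be bounded, measurable and symmetric, and let $N\ge2k$. There is an estimator of $\E\,\pi_Y^{\otimes k}(h)$ that makes at most $N$ simulations and, for every model, has RMSE at most
\[
C_k\|h\|_\infty\big(b(N\log N)+N^{-1/2}\big).
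\]
\end{theorem}

The results of this section are proved in Appendix~\ref{a:est}.

\section{Optimal simulation cost}\label{s:opt}

\subsection{Expected information gain}

In \eqref{e:chain}, the models $\mM^x$ can differ widely in difficulty. We therefore let the data choose the size of the pool. For $n=1,2,4,\dots$, using the weights $a_i$ that belong to size $n$, define the statistics
\[
S_n=\sum_{i=1}^n\frac{\one\{B_i=0\}}i-\sum_{i=B_n+1}^n\frac{a_i}i,\qquad
\Delta_n=S_n-S_{n/2},\qquad
G_n=\frac1{B_n+1}\sum_{i=0}^{B_n}a_i .
\]
Here $S_{n/2}$ is computed from the first half of the same pool, and $S_{1/2}=0$. The statistic $G_n$ predicts the size of the next increment.

\begin{algorithm}\label{al:unb}
Unbiased estimator $R(\mM)$ of the total information.
\begin{enumerate}
\item Draw $\xi$ uniformly on $(0,1)$ and set $q_1=1$.
\item For $n=1,2,4,\dots$, as long as $\xi\le q_n$:
\begin{itemize}
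\item obtain $\overline\Delta_n$ and $\overline G_n$ from two new independent runs of Algorithm~\ref{al:pool};
\item set $q_{2n}=\min\{q_n,\ (|\overline G_n|+n^{-7/12})/\sqrt n\}$.
\end{itemize}
\item Output $R(\mM)=\sum_n\one\{\xi\le q_n\}\,\overline\Delta_n/q_n$.
\end{enumerate}
\end{algorithm}

To estimate the EIG, simulate one state $x\sim\pi_0$ and put $\widehat\mI=R(\mM)-R(\mM^x)$.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] If $K_1<\infty$, then $\E\widehat\mI=\mI$. Both $\E\widehat\mI^2$ and the expected number of simulations are at most $CK_1/\sqrt{\log(1+K_1)}$.
\item[(ii)] There are absolute constants $K_0$ and $\varepsilon_0>0$ such that, for all $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$,
\[
\frac{cK}{\varepsilon^2\log K}\le\mathsf N(\mI;K,\varepsilon)\le\frac{CK}{\varepsilon^2\log K}.
\]
The lower bound already holds for the models with $K_2\le K$ and $d_x=d_z=d_y=1$.
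\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{a:unb}. The upper bound in (ii) follows by averaging $\lceil C\varepsilon^{-2}\sqrt{K/\log K}\rceil$ independent copies of $\widehat\mI$. The lower bound is proved in Appendix~\ref{a:low}.
\end{proof}

\begin{remark}
Consider the models with $K_2\le K$. If there are no nuisance variables then $\mI=\mJ$, and \eqref{e:total} gives the cost $O\big(K/(\varepsilon\log K)+\varepsilon^{-2}\log^2K\big)$. Nuisance variables therefore raise the worst-case coefficient of $\varepsilon^{-2}$ from at most $\log^2K$ to $K/\log K$, up to constants.
\end{remark}

\begin{remark}
The saving concerns simulations only. The number of evaluations of $g$ can be quadratic in the number of simulations, and in Algorithm~\ref{al:unb} it has infinite mean. Stopping the loop when $n$ is of order $K/\varepsilon^2$ makes it polynomial in $K/\varepsilon$. By \eqref{e:half} and \eqref{e:bias} below, this introduces a bias $O(\varepsilon)$.
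\end{remark}

\subsection{General preposterior quantities}

\begin{theorem}\label{th:dich}
Let $\mX$ be compact and let $\Phi:\mathcal P(\mX)\to\R$ be continuous.
\begin{enumerate}
\item[(i)] If $\Phi$ is affine, then $\mathsf N(\Theta_\Phi;K,\varepsilon)\le\lceil\|\Phi\|_\infty^2/\varepsilon^2\rceil$ for all $K$.
\item[(ii)] Otherwise, there are $K_\Phi$ and $\varepsilon_\Phi>0$ such that, for all $K\ge K_\Phi$ and $0<\varepsilon\le\varepsilon_\Phi$,
\[
c_\Phi\frac K{\log K}\le\mathsf N(\Theta_\Phi;K,\varepsilon)\le C_{\Phi,\varepsilon}\frac K{\log K}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Finitely supported measures are dense in $\mathcal P(\mX)$. A continuous affine $\Phi$ is therefore of the form $\nu\mapsto\nu(f)$, with $f(x)=\Phi(\delta_x)$. Then $\Theta_\Phi=\pi_0(f)$, and a sample mean proves (i).

The maps $\nu\mapsto\nu^{\otimes k}(h)$, with $k\ge1$ and $h$ continuous and symmetric, form an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem, one of them is uniformly within $\varepsilon/2$ of $\Phi$. Theorem~\ref{th:mom} and \eqref{e:b} give the upper bound in (ii). The lower bound is proved in Appendix~\ref{a:low}.
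\end{proof}

The theorem covers the Bayes risk of any jointly continuous loss with a compact set of actions.

\section{Special cases}\label{s:cases}

\subsection{Discrete models}

Call a model \emph{discrete} if $Z$ takes at most $D$ integer values and $Y-Z$ is uniform on $[0,1)$, independently of $U$. Then $Y$ reveals $Z$, so $K_2\le D$ and $\mJ=H(Z)$. Wu and Yang \cite{WY} prove that the minimax mean square error for the entropy, from $N\ge CD/\log D$ samples, is of order $(D/(N\log D))^2+(\log D)^2/N$. In this range \eqref{e:total} is therefore optimal, and it extends their upper bound from alphabets of size $D$ to all models with $K_2\le D$.

\subsection{Dominated likelihoods and bounded sensors}

If $g_y(u)\le\bar g(y)$ for all $u$, then $K_2=\int\mix(g_y^2)/p(y)\,dy\le\int\bar g(y)\,dy$. For example, let $Y=Z+\sigma V$, where $V$ is standard Gaussian and $Z\in[-1,1]^{d_y}$ is the output of an arbitrary simulator. Then
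\begin{equation}\label{e:gauss}
K_2\le\big(1+\sqrt{2/\pi}\,/\sigma\big)^{d_y},
\end{equation}
whatever the number of variables inside the simulator.

\begin{corollary}\label{co:gauss}
Fix $d_y$ and a sufficiently small $\varepsilon>0$. Over these models, the minimax expected cost of estimating $\mJ$ with RMSE $\varepsilon$ is of exact order $\sigma^{-d_y}/\log(1/\sigma)$ as $\sigma\to0$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{e:total} and \eqref{e:gauss}. See Appendix~\ref{a:low} for the lower bound.
\end{proof}

\section{Conclusions}\label{s:concl}

When the observation density is known and only simulations are charged, the squared Bochner norm of the link function acts as the size of an alphabet. In the worst case over $K_1^2\le K$, and at fixed accuracy, the posterior costs $K$ simulations. The EIG, and the continuous non-affine preposterior quantities on a compact state space, cost $K/\log K$. An experiment can thus be evaluated from fewer simulations than are needed to analyse its outcome.

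The saving is logarithmic, and the lower bounds show that a larger one requires further assumptions on the model. We have not optimised the constants, and our choice of $L$ is too conservative for practical sample sizes. The optimal dependence on $\varepsilon$ in Theorem~\ref{th:dich} remains open.

\appendix

\section{Proofs for Section~\ref{s:model}}\label{a:base}

\begin{proof}[Proof of Proposition~\ref{pr:post}]
Let $X$ be a fair bit and let $J$ be independent and uniform on $\{1,\dots,\lfloor K/2\rfloor\}$. For a vector $s$ of bits, consider the discrete model with $Z=2J+(X\oplus s_J)$, where $\oplus$ is addition modulo 2. It has $K_2\le K$ and $\pi_Y(\{1\})=X$.

Choose $s$ uniformly at random. Then $Y$ is independent of $s$. A simulation of either kind has a uniform index and depends on $s$ only through the bit with that index. With probability at least $1-N/\lfloor K/2\rfloor$, no simulation has the index of the observation. On this event $X$ is a fair bit given everything the estimator has seen, so the conditional mean error is at least $1/2$. The bound holds on average over $s$, and hence for some $s$.
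\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:pce}]
Let $\bar\ell_y(u_1,\dots,u_M)=M^{-1}\sum_j\ell_y(u_j)$. By symmetry,
\[
\mJ-\mJ_M=\E\,\mix^{\otimes M}(\bar\ell_Y\log\bar\ell_Y).
\]
A relative entropy w.r.t.\ a product measure is at least the sum of the relative entropies of the marginals. With $\phi(d)=(1+d)\log(1+d)-d\ge0$, this gives
\[
\mJ-\mJ_M\ge M\,\E\,\mix\big(\phi((\ell_Y-1)/M)\big).
\]
For $d\ge0$ we have $\phi(d)\ge\frac12d\log(1+d)$. Hence $M\phi((t-1)/M)\ge\frac t8\log(1+t/M)$ for $t\ge2$. Finally, $b(M)=\E\,\mix(\ell_Y\log(1+\ell_Y/M))$, and the set $\{\ell_Y<2\}$ contributes at most $2/M$ to this expression.
\end{proof}

\section{Proof of Theorem~\ref{th:id}}\label{a:id}

The law of the anchor is
\begin{equation}\label{e:anchor}
\one\{0<\lambda<g_y(u)\}\,\mix(du)\,dy\,d\lambda .
\end{equation}
Let
\[
P_y(\lambda)=\mix(\min\{g_y,\lambda\})=\int_0^\lambda\mix(g_y>s)\,ds .
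\]
By \eqref{e:anchor}, $P_y/p(y)$ is the distribution function of $\Lambda$ given $Y=y$. It is continuous, so $W':=P_Y(\Lambda)/p(Y)$ is uniform on $(0,1)$ given $Y$. Since $\mu=P_Y(\Lambda)/\Lambda$,
\begin{equation}\label{e:ratio}
\frac1\mu=\frac W{W'}\,\ell .
\end{equation}

(i) Take logarithms in \eqref{e:ratio} and use $\E\log W=\E\log W'=-1$.

(ii) Fix $y$. Let $\nu_\lambda$ and $\dot\nu_\lambda$ be the $\mX$-marginals of $\min\{g_y,\lambda\}\mix$ and $\one\{g_y>\lambda\}\mix$, and let $\rho_\lambda=\nu_\lambda/P_y(\lambda)$. The map $\lambda\mapsto\nu_\lambda$ is Lipschitz in total variation, with derivative $\dot\nu_\lambda$ outside a countable set. Therefore
\[
F(\lambda):=P_y(\lambda)\rho_\lambda^{\otimes k}(h)=\nu_\lambda^{\otimes k}(h)/P_y(\lambda)^{k-1}
\]
is locally Lipschitz on $(0,\infty)$, and almost everywhere
\[
F'(\lambda)=k\,(\dot\nu_\lambda\otimes\rho_\lambda^{\otimes(k-1)})(h)-(k-1)\,\mix(g_y>\lambda)\,\rho_\lambda^{\otimes k}(h).
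\]
Moreover $F(0+)=0$, $F(\infty)=p(y)\pi_y^{\otimes k}(h)$ and $|F'|\le2k\|h\|_\infty P_y'$. Integrate $F'$ over $\lambda$ and $y$, and use \eqref{e:anchor}.

(iii) Given $Y$, both $1/\mu$ and $W'$ are nondecreasing functions of $\Lambda$. Hence $\E\chi(1/\mu)\le2\,\E[\chi(1/\mu)\one\{W'\ge1/2\}]$. On the event $\{W'\ge1/2\}$, \eqref{e:ratio} gives $1/\mu\le2\ell$.

(iv) By \eqref{e:anchor},
\[
\Gamma(u)=\iint\min\{g_y(u),\lambda\}\frac{P_y'(\lambda)}{P_y(\lambda)}\,d\lambda\,dy .
\]
Since $\lambda P_y'(\lambda)\le P_y(\lambda)$, the range $\lambda<g_y(u)$ contributes at most $g_y(u)$ to the inner integral. The remaining range contributes $g_y(u)\log[p(y)/P_y(g_y(u))]$. As $P_Y(g_Y(U))\ge P_Y(\Lambda)=W'p(Y)$, we obtain
\[
\Gamma(U)\le\E[1+\log(1/W')\mid U].
\]
The r.v.\ $\log(1/W')$ is standard exponential. Jensen's inequality gives $\mix(\Gamma^3)\le1+3+6+6=16$. \qed

\section{Proofs for Section~\ref{s:est}}\label{a:est}

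\subsection{Proof of Lemma~\ref{le:var}}

Let $\mathbf u$ denote the pool, $F=\E[\Psi\mid\mathbf u]$ and $F_j=\E[\Psi^{(j)}\mid\mathbf u]$. Given $\mathbf u$, the $n$ values of $\Psi$ are independent, so $\Var\overline\Psi\le\E\Psi^2/n+\Var F$. Since $F_j$ does not depend on $u_j$, the Efron--Stein inequality gives $\Var F\le\sum_j\E(F-F_j)^2$.

The difference $\Psi-\Psi^{(j)}$ vanishes unless $u_j$ is accepted. Hence, by the Cauchy--Schwarz inequality,
\[
(F-F_j)^2\le\E[\alpha(u_j)\zeta_j\mid\mathbf u]^2\le\Gamma(u_j)\,\E[\alpha(u_j)\mu\zeta_j^2\mid\mathbf u].
\]
Given the anchor, $\zeta_j$ is independent of $u_j$. Therefore
\[
n^2\E(F-F_j)^2\le\E\Big[\frac{\alpha(u_j)}\mu\Gamma(u_j)\beta(\mu)\Big]
\le\E\Big[\frac{\alpha(u_j)}\mu\Gamma(u_j)^2\Big]^{1/2}\E\Big[\frac{\alpha(u_j)}\mu\beta(\mu)^2\Big]^{1/2}.
\]
The last product equals $\mix(\Gamma^3)^{1/2}\|\beta(\mu)\|_2\le4\|\beta(\mu)\|_2$. \qed

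\subsection{Proof of Lemma~\ref{le:poly}}

Note that $L$ is odd and $L^2\le n$. The roots $t_j=4L\sin^2(j\pi/L)$ come in equal pairs, so $T\ge0$. The identity $\prod_{j=1}^{L-1}\sin(j\pi/L+\theta)=2^{1-L}\sin(L\theta)/\sin\theta$ gives
\begin{equation}\label{e:fejer}
T(4L\sin^2\theta)=\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^2,\qquad\prod_jt_j=L^{L+1}.
\end{equation}

For $s<1$ put $t=ns/(1-s)\ge ns$, so that $\Pi_n(s)=(1+t/n)^{-n}T(t)$. If $t\le4L$, then \eqref{e:fejer} gives $T(t)\le\min\{1,4/(Lt)\}$. If $t>4L$, then $T(t)\le t^{L-1}/L^{L+1}$ and $(1+t/n)^n\ge(t/L)^L$, so $\Pi_n(s)\le1/(Lt)$. This proves the upper bound, and the case $s=1$ follows by continuity.

For $j\le L/2$ we have $t_j\ge16j^2/L$, so $\sum_j1/t_j\le L/4$. If $s\le1/(2nL)$, then $t\le2ns\le1/L$ and $\Pi_n(s)\ge1-ns-Lt/4\ge1-2nLs$. For larger $s$ the lower bound is trivial.

The coefficients of $T$ alternate in sign. Using \eqref{e:fejer} with imaginary $\theta$ gives $T(-t)\le e^{\sqrt{Lt}}\le e^{(L+t)/2}$ for $t\ge0$. Hence
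\[
\sum_i|c_i|\,i!=\int_0^\infty e^{-t}T(-t)\,dt\le2e^{L/2}.
\]
Finally, $n^i/\binom ni\le2\,i!$ for $i\le\sqrt n$. \qed

\subsection{Preliminary estimates}

Write
\[
e_n=\min\{1,1/(nL\mu)\},\qquad\bar e_n=\E e_n,\qquad\gamma=e^LL^5 .
\]
Our choice of $L$ gives $\gamma^k\le C_kn^{1/8}$ and $L\ge c_k\log(1+n)$. By Theorem~\ref{th:id}(iii) and the concavity of the logarithm,
\begin{equation}\label{e:eb}
\bar e_n\le C\,\E\log\Big(1+\frac4{nL\mu}\Big)\le C\,b(nL).
\end{equation}
Concavity also gives $b(t/A)\le A\,b(t)$ for $A\ge1$.

Let $B'$ count the acceptances in a fixed set of $n'\ge n/2-1$ indices. The elementary bound $\E_*[1/((B'+1)\cdots(B'+r))]\le((n'+1)\mu)^{-r}$ yields
\begin{equation}\label{e:inv}
\E_*(B'+1)^{-r}\le C_r\min\{1,(n\mu)^{-r}\}.
\end{equation}
Put $Q_r=e^{L/2}(L/(B'+1))^r$. Then $Q_r\ge e^{L/2}\one\{B'<L\}$. Since $\min\{1,1/(n\mu)\}\le Le_n$, \eqref{e:inv} gives
\begin{equation}\label{e:Q}
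\E_*Q_1^2\le C\gamma e_n,\qquad(n\mu)^2\,\E_*Q_2^2\le C\gamma e_n .
\end{equation}

Let $k=1$. Call a statistic \emph{sparse} if, for each $j$, there is such a count $B'$ that does not involve $j$ and satisfies $|\Psi|\le CQ_1$ and $|\Psi-\Psi^{(j)}|\le CQ_2$. For a sparse statistic, Lemma~\ref{le:var}, \eqref{e:Q} and Young's inequality give
\begin{equation}\label{e:sparse}
\Var\overline\Psi\le Cn^{-7/8}\,\bar e_n^{1/2}\le C\big(\bar e_n^2+n^{-7/6}\big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:total}}

We have $\E_*\one\{B<i\}=i\binom ni\int_\mu^1s^{i-1}(1-s)^{n-i}ds$ for $1\le i\le n$. Since $a_0=1$, it follows that
\begin{equation}\label{e:mean}
\E_*\Psi=\int_\mu^1\frac{1-\Pi_n(s)}s\,ds=:F_n(\mu).
\end{equation}
By Lemma~\ref{le:poly}, $\Pi_n(s)\le8/(4+nLs)$, so $0\le\log(1/\mu)-F_n(\mu)\le2\log(1+4/(nL\mu))$. Theorem~\ref{th:id}(i) and \eqref{e:eb} now give
\begin{equation}\label{e:bias}
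0\le\mJ-\E F_n(\mu)\le C\,b(nL).
\end{equation}

For the variance, write $\Psi=\Psi_0-\Psi_1$, with $\Psi_0=\sum_{i=B+1}^n1/i$. Let $B'$ count the acceptances other than $j$. Then $|\Psi_0-\Psi_0^{(j)}|\le1/(B'+1)$ and
\[
0\le\Psi_0\le1+\log\frac1\mu+\log^+\frac{n\mu}{B+1}.
\]
By \eqref{e:inv} and Theorem~\ref{th:id}(iii), $\E\Psi_0^2\le Cv^2$, and Lemma~\ref{le:var} applies with a constant $\beta$. Hence $\Var\overline\Psi_0\le Cv^2/n$. The statistic $\Psi_1$ is bounded by $4e^{L/2}$ and vanishes when $B\ge L$. It is therefore sparse, and \eqref{e:sparse} applies.

Since $nL\ge cN\log N$, these estimates and \eqref{e:eb} prove the first inequality. The second follows from Lemma~\ref{le:pce}. For \eqref{e:total}, use \eqref{e:b} and the concavity of $t\mapsto\log^2(e+t)$. \qed

\subsection{Proof of Theorem~\ref{th:mom}}

Assume $\|h\|_\infty=1$, and let $n=\lfloor N/(2k)\rfloor$. Run Algorithm~\ref{al:pool} with size $kn$, and split the pool into $k$ blocks of size $n$. Suppose that block $r$ has $B^r$ acceptances. Let $\widehat\rho_r$ be the empirical measure of its accepted states multiplied by $1-a_{B^r}$, with $\widehat\rho_r=0$ if $B^r=0$. Here the weights are those for $n$ and $k$. Use the statistic
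\[
\Psi=k\,(\delta_X\otimes\widehat\rho_2\otimes\dots\otimes\widehat\rho_k)(h)-(k-1)\,(\widehat\rho_1\otimes\dots\otimes\widehat\rho_k)(h).
\]
Given the anchor, the $\widehat\rho_r$ are independent with mean $(1-\Pi_n(\mu))\rho$. By Theorem~\ref{th:id}(ii) and Lemma~\ref{le:poly}, the bias is at most $C_k\bar e_n$.

The total variation norm of $\widehat\rho_r$ is at most $1+4Q_1$, with $Q_1$ computed from $B^r$. Rejecting one sample of block $r$ changes $\widehat\rho_r$ by at most $2/(B'+1)+10Q_2$ in this norm, where $B'$ counts the other acceptances in the block. By independence of the blocks, \eqref{e:inv} and \eqref{e:Q}, both $\E_*\Psi^2$ and the function $\beta$ of Lemma~\ref{le:var} can be bounded by
\[
C_k(1+\gamma e_n)^k\le C_k(1+\gamma^ke_n).
\]
Hence $\Var\overline\Psi\le C_k(n^{-1}+n^{-7/8}\bar e_n^{1/2})\le C_k(n^{-1}+\bar e_n^2)$. The result follows from \eqref{e:eb} and $nL\ge c_kN\log N$. \qed

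\section{Proof of Theorem~\ref{th:main}(i)}\label{a:unb}

In this appendix $m$ and $n$ run over powers of two. We first consider any model with $\E\sqrt\ell<\infty$. We may suppose that all the $\overline\Delta_n$ and $\overline G_n$ are generated in advance, independently of each other and of $\xi$. Put
\[
f_n=n^{-7/12},\qquad d_n=\bar e_n+f_n,\qquad\widehat d_n=|\overline G_n|+f_n,\qquad
\Sigma=\sum_n\sqrt n\,\big(\E e_n^{3/4}+f_n\big).
\]
The sequence $d_n$ is nonincreasing and bounded by 2.

\emph{Step 1: the size of $\Sigma$.} The numbers $nL_n$ at least double at each step. Summing two geometric series, on either side of $nL_n=1/\mu$, gives $\sum_n\sqrt{nL_n}\,e_n^{3/4}\le C\mu^{-1/2}$. Also $\sum_n\sqrt nf_n<\infty$. Split $\Sigma$ at any $t\ge1$, and use $L_n\ge c\log(1+t)$ for $n>t$. By Theorem~\ref{th:id}(iii),
\begin{equation}\label{e:Sigma}
\Sigma\le C\sqrt t+\frac{C\,\E\sqrt\ell}{\sqrt{\log(1+t)}}.
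\end{equation}

\emph{Step 2: the increments.} Since $\sum_{i\le n}(1-\mu)^i/i=\int_\mu^1(1-(1-s)^n)\,ds/s$, the calculation in \eqref{e:mean} gives $\E_*S_n=F_n(\mu)$. Let $n\ge2$. We have $L_{n/2}\le L_n\le3L_{n/2}$, so Lemma~\ref{le:poly} yields
\[
|\Pi_n(s)-\Pi_{n/2}(s)|\le C\min\{nLs,1/(nLs)\}.
\]
Therefore $|\E_*\Delta_n|\le Ce_n$. The statistic $\Delta_n$ is bounded by $9e^{L/2}$ and vanishes when $B_{n/2}\ge L$, so it is sparse. By \eqref{e:sparse},
\begin{equation}\label{e:inc}
\|\overline\Delta_n\|_2\le Cd_n .
\end{equation}
This is trivial for $n=1$.

\emph{Step 3: the predictors.} We have
\[
\E_*\frac{\one\{B\ge i\}}{B+1}=\frac1\mu\int_0^\mu\binom nis^i(1-s)^{n-i}ds,
\qquad\text{so}\qquad
\E_*G_n=\frac1\mu\int_0^\mu\Pi_n(s)\,ds .
\]
By Lemma~\ref{le:poly}, $\Pi_n\ge1/2$ on $[0,1/(4nL)]$ and $0\le\Pi_n(s)\le\min\{1,(4/(nLs))^{3/4}\}$. Hence
\[
e_n/8\le\E_*G_n\le12\,e_n^{3/4}.
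\]
The statistic $G_n$ is sparse, because $\sum_{i\le B}a_i$ is bounded by $4e^{L/2}$ and is constant for $B\ge L$. Thus $\Var\overline G_n\le Cf_n^{3/2}\bar e_n^{1/2}$. By Chebyshev's inequality, the event $\{\overline G_n<\bar e_n/16\}$ has probability at most $C(f_n/\bar e_n)^{3/2}$. We use this when $\bar e_n\ge f_n$, and in all cases we use $\widehat d_n\ge f_n$. This gives the first of the bounds
\begin{equation}\label{e:pred}
\E[1/\widehat d_n]\le C/d_n,\qquad\E\widehat d_n\le C\big(\E e_n^{3/4}+f_n\big).
\end{equation}
The second follows from the bounds on the mean and variance of $\overline G_n$.

\emph{Step 4: mean, second moment and cost.} The $q_n$ are independent of the increments. By \eqref{e:inc} and \eqref{e:Sigma}, $\sum_n\E|\overline\Delta_n|<\infty$. Hence, by \eqref{e:bias},
\[
\E R(\mM)=\sum_n\E\Delta_n=\lim_n\E F_n(\mu)=\mJ .
\]
Next, $1/q_n\le1+\sum_{m<n}\sqrt m/\widehat d_m$. By \eqref{e:pred} and the monotonicity of $d_n$, we get $\E[1/q_n]\le C\sqrt n/d_n$. Since $q_n$ is nonincreasing, integration over $\xi$ gives
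\[
\E R(\mM)^2\le2\sum_{m\le n}\E|\overline\Delta_m\overline\Delta_n|\;\E[1/q_m]\le C\sum_{m\le n}d_n\sqrt m\le C\Sigma .
\]
The expected number of simulations is
\[
\sum_n4n\,\E q_n\le4+8\sum_n\sqrt n\,\E\widehat d_n\le C\Sigma .
\]

\emph{Step 5: conclusion.} Apply Steps 1--4 to $\mM$, and to $\mM^x$ for $\pi_0$-almost every $x$. In both cases take $t$ in \eqref{e:Sigma} equal to the constant $K_1$ of $\mM$. Integrate over $x$ and use \eqref{e:half} and \eqref{e:chain}. Since $\sqrt{K_1}\le K_1/\sqrt{\log(1+K_1)}$, the result follows. \qed

\section{Lower bounds}\label{a:low}

\subsection{Preliminaries}

The next two lemmas follow the moment matching scheme of Wu and Yang \cite{WY}. We give the proofs because we need general functions and a small total variation distance. The constants may depend on the function $\varphi$ below.

\begin{lemma}\label{le:match}
Let $\varphi:[0,\infty)\to\R$ be either $\theta\log\theta$, or a continuous non-affine function with $|\varphi(\theta)|\le C(1+\theta)$. There are $A\ge2$ and $c>0$ with the following property. For every integer $L\ge1$ there are r.v.'s $\theta^0,\theta^1\in[0,AL^2]$, with mean 1 and equal moments up to order $L$, such that $\E\varphi(\theta^1)-\E\varphi(\theta^0)\ge c$.
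\end{lemma}

\begin{proof}
Let $r(\theta)=(\varphi(\theta)-\varphi(0))/\theta$. We claim that, for some $a\in(0,1]$ and $A\ge2$, the uniform distance on $[a,AL^2]$ from $r$ to the polynomials of degree at most $L$ is bounded below, uniformly in $L$. Suppose that such a polynomial $P$ is within $\eta\le1$ of $r$.

If $r=\log$, take $a=1$ and $A=4$. The polynomial $P(2\theta)-P(\theta)-\log2$ is bounded by $2\eta$ on $[1,2L^2]$ and equals $-\log2$ at 0. When this interval is mapped onto $[-1,1]$, the point 0 has modulus at most $1+2/L^2\le\cosh(2/L)$. The extremal growth property of Chebyshev polynomials gives $\log2\le2\eta\cosh2$.

In the other case, choose $0<\theta'<\theta''$ with $r(\theta')\ne r(\theta'')$, and let $a=\min\{1,\theta'\}$. The function $r$ is bounded on $[a,\infty)$. Markov's inequality for polynomials gives $|P'|\le C/(A-1)$ on $[a,AL^2]$. For $A\ge\theta''$ we obtain $|r(\theta')-r(\theta'')|\le2\eta+C\theta''/(A-1)$. Taking $A$ large proves the claim.

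By the Hahn--Banach theorem, there are probability measures $\nu^0,\nu^1$ on $[a,AL^2]$ that agree on polynomials of degree at most $L$ and satisfy $\nu^1(r)-\nu^0(r)\ge c$. Give $\theta^s$ the law $\frac a{2\theta}\nu^s(d\theta)+\frac12\delta_{2-a}$, completed by an atom at 0. The means are 1, the moments agree, and the means of $\varphi$ differ by at least $ac/2$.
\end{proof}

For a probability vector $w$ on $\{1,\dots,D\}$, let $\Theta(w)$ be either $H(w)$, or
\begin{equation}\label{e:Theta}
\frac1D\sum_{i=1}^D\varphi(Dw_i),\qquad\varphi(\theta)=\frac{1+\theta}2\,\psi\Big(\frac\theta{1+\theta}\Big),
\end{equation}
where $\psi$ is continuous and non-affine on $[0,1]$. This $\varphi$ satisfies the assumptions of Lemma~\ref{le:match}.

\begin{lemma}\label{le:pair}
There is $c_0>0$ such that, for all large $D$, there are exchangeable random probability vectors $w^0,w^1$, numbers $\vartheta_0,\vartheta_1$ and an integer $n\in[c_0D/\log D,D]$ with the following properties.
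\begin{enumerate}
\item[(a)] $|\vartheta_1-\vartheta_0|\ge c_0$, and $\E|\Theta(w^s)-\vartheta_s|\to0$ as $D\to\infty$, for $s=0,1$.
\item[(b)] The laws of $n$ conditionally independent draws from $w^0$ and from $w^1$ are within $1/D$ in total variation.
\item[(c)] An estimator of $\Theta(w)$ with RMSE at most $c_0/8$ for all $w$ uses, for some $w$, more than $n/20$ draws on average.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil3\log D\rceil$ and $n=\lfloor D/(4e^2AL)\rfloor$. Take independent copies $\theta_1,\dots,\theta_D$ of $\theta^s$, with average $\bar\theta$. Put $w^s_i=\theta_i/(D\bar\theta)$, or $w_i^s=1/D$ if $\bar\theta=0$.

(a) We have $|\bar\theta-1|\le D^{-1/4}$ except with probability $AL^2D^{-1/2}$. The average $D^{-1}\sum_i\varphi(\theta_i)$ has variance $O(L^6/D)$. In case \eqref{e:Theta}, $\Theta$ is bounded and $\sup_\theta|\varphi(t\theta)-\varphi(\theta)|/(1+\theta)\to0$ as $t\to1$. So (a) holds with $\vartheta_s=\E\varphi(\theta^s)$. For the entropy,
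\[
H(w^s)=\log D+\log\bar\theta-\frac1{D\bar\theta}\sum_i\theta_i\log\theta_i .
\]
Both $H(w^s)$ and the summands are bounded by powers of $\log D$. So (a) holds with $\vartheta_s=\log D-\E[\theta^s\log\theta^s]$.

(b) Give symbol $i$ a Poisson count with mean $2n\theta_i/D\le z:=L/(2e^2)$. Expand the Poisson probabilities in powers of the mean. The terms of order at most $L$ have the same expectation for $s=0$ and $s=1$. The two laws of one count are therefore within $\sum_{r>L}(2z)^r/r!\le e^{-L}$, and the laws of the count vectors are within $D^{-2}$.

Given the $\theta_i$, the counted symbols in random order are independent draws from $w^s$, and their number is Poisson with mean $2n\bar\theta$. By Hoeffding's inequality for $\{\bar\theta<3/4\}$ and a Poisson tail bound, this number is below $n$ with probability at most $D^{-2}$, for large $D$. The distance in (b) is thus at most $3D^{-2}$.

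(c) Otherwise, stop the estimator after $n$ draws and guess the $s$ for which $\vartheta_s$ is closest to its output. By Markov's inequality and (a), the guess is wrong with probability at most $1/20+1/9+o(1)$ under either value of $s$. This contradicts (b).
\end{proof}

\subsection{Lower bound in Theorem~\ref{th:main}(ii)}

Apply Lemma~\ref{le:pair} to the entropy, with $D=\lfloor K\rfloor$. The numbers $H_s=\E H(w^s)$ differ by at least $c_0/2$ for large $K$. Let $\delta=8\varepsilon/c_0$, and choose $\varepsilon_0$ so that $\delta\le1/4$.

We construct two random discrete models, labelled $+$ and $-$. In both, $X$ is uniform on $\{1,\dots,J\}$. Each $x$ has an independent Bernoulli bit $s_x$ with mean $1/2\pm\delta$, and $\kappa(x,\cdot)$ is an independent copy of $w^{s_x}$. Every realisation has $K_2\le K$, and
\[
\mI=H\Big(\frac1J\sum_x\kappa(x,\cdot)\Big)-\frac1J\sum_xH(\kappa(x,\cdot)).
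\]
By exchangeability and the law of large numbers, as $J\to\infty$ this converges in probability to
\[
\log D-\big(\tfrac12\mp\delta\big)H_0-\big(\tfrac12\pm\delta\big)H_1 .
\]
The two limits differ by at least $8\varepsilon$. For large $J$, an estimator with RMSE at most $\varepsilon$ therefore identifies the sign with error probability below $1/4$. By Pinsker's inequality, the relative entropy between the two laws of its output is at least $1/2$.

We now bound this relative entropy for an estimator with expected cost at most $N$. Since $\pi_0$ is fixed, every simulation amounts to one draw at some $x$. Let $\mathbb Q^s$ be the law of an infinite sequence of draws from $w^s$. By Lemma~\ref{le:pair}(b), the law of its first $n$ terms can be written as $(1-1/D)\mathbb Q^*+D^{-1}\widetilde{\mathbb Q}^s$, where $\mathbb Q^*$ does not depend on $s$.

The draws at $x$ can thus be produced as follows. At the first visit, with probability $1-1/D$, take the first $n$ draws from $\mathbb Q^*$ without looking at $s_x$. Otherwise reveal $s_x$ and use $\widetilde{\mathbb Q}^{s_x}$. If draw number $n+1$ is requested, reveal $s_x$ and continue according to the conditional law under $\mathbb Q^{s_x}$.

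The expected number of revealed bits is at most $N/D+N/n\le2N/n$. Each bit is independent of the past when it is first revealed, and no other step depends on the sign. One bit contributes
\[
2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2
\]
to the relative entropy. The chain rule gives $1/2\le32\delta^2N/n$. Hence $N\ge cK/(\varepsilon^2\log K)$. \qed

\subsection{Lower bounds in Theorem~\ref{th:dich} and Corollary~\ref{co:gauss}}

If $\Phi$ is not affine, there are $\nu_0,\nu_1\in\mathcal P(\mX)$ such that $\psi(t)=\Phi((1-t)\nu_0+t\nu_1)$ is not affine. Let $D=\lfloor K\rfloor$ and consider the discrete models
\[
\mix=\tfrac12\,\nu_0\otimes\mathrm{Unif}\{1,\dots,D\}+\tfrac12\,\nu_1\otimes w .
\]
The prior $\pi_0$ does not depend on $w$, and a simulation of either kind can be produced from at most one draw from $w$. Given $Z=i$, the posterior is $(1-t)\nu_0+t\nu_1$ with $t=Dw_i/(1+Dw_i)$. So $\Theta_\Phi$ equals \eqref{e:Theta}, and Lemma~\ref{le:pair}(c) proves the lower bound in Theorem~\ref{th:dich}.

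For the corollary we reduce to a finite alphabet, as in \cite{Goldfeld}. Let $Z$ have law $w$ on the points of the lattice $a\sigma\mathbb Z^{d_y}$ that lie in $[-1,1]^{d_y}$. Their number $D$ is of order $(a\sigma)^{-d_y}$. Rounding $Y$ to the lattice shows that
\[
0\le H(w)-\mJ=H(Z\mid Y)\le d_y\,H\big(\mathrm{round}(V_1/a)\big).
\]
Choose $a$, depending only on $d_y$, so that the right-hand side is at most $c_0/16$. An estimator of $\mJ$ with RMSE at most $c_0/16$ then estimates $H(w)$ with RMSE at most $c_0/8$, and Lemma~\ref{le:pair}(c) applies. \qed

\end{document}
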